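# The Price of Routine: Sample Complexity of Signal Dilution in Multi-Turn Agent Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only a fraction $\rho$ of an agent's turns affect its reward, trajectory-level gradient estimators lose a factor $\rho^{-1/2}$ in signal-to-noise ratio. We determine how much of this loss every learning algorithm must pay. For any class of binary-action policies, and a fixed number of critical turns, the minimax number of outcome-reward episodes is governed by the squared approximate factorization norm of the class on $1/\rho$ points. At fixed accuracy, our upper and lower bounds agree up to the VC dimension, one logarithm of the horizon, and a constant factor in the approximation level. The upper bound uses no critic, no resets, and no knowledge of which turns matter. It gives near-optimal policies in Diluted Doors tasks and stationary policies in general MDPs. The lower bound covers every adaptive learner without resets, including those that train a critic. The cost of routine turns therefore has no universal exponent. It is $\rho^{-(1-1/d)}$, up to one logarithm, for linear threshold policies in dimension $d\ge2$. It is polylogarithmic for fixed-depth decision trees. In Diluted Doors tasks it stays bounded exactly when the class has a large-margin embedding.

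## 1 Introduction

An agent trained from outcomes takes many actions and is told one number at the end. REINFORCE (Williams, 1992) and GRPO (Shao et al., 2024) apply that number to every action, including those that could not have changed it. Pernot and Retault (2026) call the resulting noise *signal dilution*. If a fraction $\rho$ of the turns are critical, they show under non-degeneracy assumptions that a perfect critic improves the gradient signal-to-noise ratio by $\Theta(\rho^{-1/2})$.

That result compares two estimators at one policy. For the cost of training, they give an experiment in which the gap grows roughly as $\rho^{-0.19}$. This leaves undecided whether routine turns make learning harder, or only make one estimator noisier.

Consider an agent that chooses between two tools at each of a thousand turns, with one unknown choice deciding the outcome. If it randomizes each choice separately, a failure has a thousand possible causes. If it draws one rule and follows it for the whole episode, the reward is clean evidence about that rule, but may say little about other rules. The best compromise depends on how the candidate rules overlap.

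We show that one quantity measures this overlap: the approximate factorization norm $\Gamma$ of the policy class, restricted to $1/\rho$ points. Learning from outcomes takes about $\Gamma^2$ episodes, whereas the cost with a perfect critic does not depend on $\rho$. Every class has $\Gamma\le\rho^{-1/2}$, so the known signal-to-noise law corresponds to the extreme case.

| Policy class | Minimax episodes in door tasks as $\rho\to0$ |
|---|---|
| Large-margin classes, and no others | bounded |
| Axis-aligned decision trees of fixed depth | at most polylogarithmic in $1/\rho$ |
| Linear thresholds in $\mathbb R^d$, $d\ge2$ | $\rho^{-(1-1/d)}$, up to one logarithm |

**Contributions.** We (i) decompose any policy class into a part suited to correlated exploration and a part suited to independent exploration; (ii) turn this decomposition into a critic-free learner for MDPs with few critical turns; (iii) prove a nearly matching lower bound for every policy class; (iv) compute the exact dilution exponent of linear policies; (v) identify the classes for which routine turns have bounded cost.

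## 2 Preliminaries

### 2.1 Environment model

A *task* is an MDP with horizon $T$, countably many states, actions $\pm1$, and a terminal reward $R\in[0,1]$. States record the turn index. Each state $s$ has a feature $x(s)$ in a set $\mathcal X$, and we write $x_t=x(s_t)$.

A *policy* is a map $p:\mathcal X\to[-1,1]$, where $p(x)$ is the mean action at feature $x$. We write $J(p)$, $V^p$ and $Q^p$ for its expected reward and value functions, and set
$$D^p(s)=\tfrac12\big(Q^p(s,+1)-Q^p(s,-1)\big),\qquad L_p(f)=\mathbb E_p\sum_{t}D^p(s_t)f(x_t).$$
Thus $L_p$ is the policy gradient in function space.

Throughout, $\Pi\subseteq\{\pm1\}^{\mathcal X}$ is a known class of deterministic policies with VC dimension $1\le v<\infty$. The letter $c$ denotes a positive constant that may change from line to line. It is absolute unless we say otherwise.

### 2.2 Trajectory-level and turn-level learners

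A *trajectory-level learner* plays episodes from fresh draws of the initial state. It sees states, features and terminal rewards, chooses actions by any adaptive randomized rule, and finally outputs a policy. It may fit critics or models with unlimited computation. It cannot reset the environment to a stored state.

A *turn-level learner* is also shown the exact values $D^p(s_t)$ when it runs a policy $p$. This is the perfect-critic benchmark.

### 2.3 The factorization norm

For a matrix $B$, let $\gamma_2(B)$ be the least $\Gamma$ such that $B_{ij}=\langle\theta_i,\phi_j\rangle$ for vectors with $\|\theta_i\|\le\Gamma$ and $\|\phi_j\|\le1$. The norms $\|B\|_1$ and $\|B\|_\infty$ are entrywise.

**Definition 2.1 (Factorization profile).** For $z\in\mathcal X^m$, let $A_z$ be the matrix whose rows are the distinct vectors $(\pi(z_1),\dots,\pi(z_m))$, $\pi\in\Pi$. For $0\le\alpha<1$, put
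$$\Gamma_\alpha(m)=\max_{z\in\mathcal X^m}\ \min\{\gamma_2(B):\|B-A_z\|_\infty\le\alpha\}.$$

Clearly $1-\alpha\le\Gamma_\alpha(m)\le\sqrt m$. We use two standard facts. First (Lee et al., 2008),
$$\gamma_2(B)=\max_{P,\mu}\big\|\operatorname{diag}(P)^{1/2}B\operatorname{diag}(\mu)^{1/2}\big\|_{\rm tr},\tag{1}$$
where $P,\mu$ range over probability vectors and $\|\cdot\|_{\rm tr}$ is the sum of the singular values.

Second, let $\|F\|_\square=\max\sum_{ij}b_ig_jF_{ij}$, with the maximum over sign vectors $b,g$. Grothendieck's inequality, whose constant is below 2 (Krivine, 1979), gives $\langle B,F\rangle\le2\gamma_2(B)\|F\|_\square$. Hence
$$\langle A_z,F\rangle\le\alpha\|F\|_1+2\Gamma_\alpha(m)\|F\|_\square.\tag{2}$$
This remains true when rows of $A_z$ are repeated or deleted.

## 3 The Cost of Signal Dilution

### 3.1 Critical States, Routine States, and Training Cost

**Definition 3.1 (Routine state).** A state $s$ is *routine* if $D^p(s)=0$ for every policy $p$, and *critical* otherwise. Let $\mathcal M(T,C)$ be the family of tasks in which every trajectory visits at most $C$ critical states. The *decision density* is $\rho=C/T$, and we take $m=1/\rho$ to be an integer.

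Pernot and Retault require equal return distributions under one policy. We require only equal means, but under all policies of the features, because the policy changes during training.

**Definition 3.2 (Door task).** In a *door task*, the initial state determines the features $x_0,\dots,x_{T-1}$, a set $S$ of exactly $C$ turns, and correct actions $(y_t)_{t\in S}$. The reward is $\frac1C\sum_{t\in S}\mathbf 1\{a_t=y_t\}$. The learner is not told how $S$ and $y$ depend on the initial state.

These are Diluted Doors environments whose layout varies between episodes. They belong to $\mathcal M(T,C)$.

**Definition 3.3 (Training cost).** Put $\operatorname{gap}(p)=\sup_{\pi\in\Pi}L_p(\pi-p)$. Let $N_{\rm MDP}$ be the least number of episodes with which some trajectory-level learner outputs $\hat p$ with $\operatorname{gap}(\hat p)\le\varepsilon$, with probability at least $2/3$, on every task in $\mathcal M(T,C)$. Define $N_{\rm door}$ in the same way for door tasks.

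In a door task $J$ is affine, so $\operatorname{gap}(p)=\sup_{\pi\in\Pi}J(\pi)-J(p)$. In a general MDP, a small gap is the stationarity criterion of Kakade and Langford (2002).

**Lemma 3.1 (Few critical turns give low degree).** For a task in $\mathcal M(T,C)$ and policies $p,q$:

1. $|L_p(f)|\le\frac C2\|f\|_\infty$ and $|J(q)-J(p)|\le\frac C2\|q-p\|_\infty$.
2. $|J(q)-J(p)-L_p(q-p)|\le\frac{C^2}2\|q-p\|_\infty^2$.
3. On any segment of policies, $J$ is a polynomial of degree at most $C$.

*Proof.* Telescoping $V^q$ along a trajectory of $p$ gives the performance difference identity
$$J(q)-J(p)=\mathbb E_p\sum_tD^q(s_t)\,(q-p)(x_t).\tag{3}$$
It holds from any starting state, and also for policies that depend on the full state. Since $|D^q|\le\frac12$ and $D^q$ vanishes at routine states, part 1 follows.

The same bound from any reachable state gives $|D^q-D^p|\le\frac C2\|q-p\|_\infty$. Substituting this at the critical turns of (3) proves part 2.

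For part 3, use backward induction. At a routine state, $V^p(s)=Q^p(s,+1)$ is a fixed average of successor values, so the degree does not increase. At a critical state it increases by at most one. ∎

### 3.2 Correlated/Independent Decomposition

A learner must commit to its exploration before it knows which features the episode will contain. It cannot factorize $\Pi$ over all of $\mathcal X$, where the norm may be infinite. We show that the norm on $m$ points suffices, once a small residual is allowed.

**Lemma 3.2 (Sampling).** Let $f$ be a bounded measurable function on a product probability space with measure $P\otimes\mu$, and write $f_z=f(\cdot,z)\in L^2(P)$. Let $\mathcal B$ be a subset of the unit ball of $L^2(P)$. For independent $z_1,\dots,z_m\sim\mu$,
$$\mathbb E\sup_{b\in\mathcal B}\frac1m\sum_j|\langle b,f_{z_j}\rangle|\le\sup_{b\in\mathcal B}\mathbb E_\mu|\langle b,f_z\rangle|+\frac{2\|f\|_{L^2(P\otimes\mu)}}{\sqrt m}.$$

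*Proof.* By symmetrization, the excess is at most $\frac2m\mathbb E\sup_b\sum_j\epsilon_j|\langle b,f_{z_j}\rangle|$, where the $\epsilon_j$ are independent fair signs. The contraction inequality (Ledoux and Talagrand, 1991) removes the absolute values. What remains is at most $\frac2m\mathbb E\|\sum_j\epsilon_jf_{z_j}\|\le2\|f\|/\sqrt m$. ∎

**Lemma 3.3 (Decomposition).** Let $\Pi'\subseteq\Pi$ be finite, let $P$ be a distribution with full support on $\Pi'$, and let $\Gamma=\Gamma_\alpha(m)$. There is a distribution $\nu$ on pairs $b\in\{\pm1\}^{\Pi'}$, $g\in\{\pm1\}^{\mathcal X}$ such that
$$\pi(x)=\underbrace{2\Gamma\,\mathbb E_\nu[b(\pi)g(x)]}_{B(\pi,x)}+r(\pi,x)+e(\pi,x)\tag{4}$$
for all $\pi\in\Pi'$ and $x\in\mathcal X$. Here $\|e\|_\infty\le\alpha$, and
$$\sum_\pi P(\pi)\,r(\pi,x)^2\le\frac{16\,\Gamma^2}{m}\qquad\text{for every }x\in\mathcal X.\tag{5}$$

*Proof.* Merge features on which every policy of $\Pi'$ acts identically, so that $\mathcal X$ is finite. Let $A(\pi,x)=\pi(x)$. The admissible $B$, $e$ and $r$ form three compact convex sets. If $A$ is not in their sum, a separating matrix $F\ne0$ satisfies
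$$\langle A,F\rangle>2\Gamma\|F\|_\square+\alpha\|F\|_1+\frac{4\Gamma}{\sqrt m}\sum_x\mu(x),\qquad\mu(x)=\Big(\sum_\pi\frac{F(\pi,x)^2}{P(\pi)}\Big)^{1/2}.$$
Rescale $F$ so that $\mu$ is a probability vector. On its support put $f(\pi,x)=F(\pi,x)/(P(\pi)\mu(x))$. Then $\|f_x\|_{L^2(P)}=1$.

Draw $z_1,\dots,z_m\sim\mu$ independently, and set
$$\hat A(\pi,j)=\pi(z_j),\qquad\hat F(\pi,j)=P(\pi)f(\pi,z_j)/m.$$
Then $\mathbb E\langle\hat A,\hat F\rangle=\langle A,F\rangle$ and $\mathbb E\|\hat F\|_1=\|F\|_1$. Lemma 3.2 with $\mathcal B=\{\pm1\}^{\Pi'}$ gives
$$\mathbb E\|\hat F\|_\square\le\|F\|_\square+2/\sqrt m.$$
Applying (2) to $\hat A,\hat F$ and taking expectations contradicts the choice of $F$. ∎

**Interpretation.** The term $B$ is an average of rules $g$, each of which can be tested over a whole episode. The residual $r$ is left to REINFORCE. Its noise still accumulates over all $T$ turns, but by (5) the total is only $16C\Gamma^2$ on average over $\pi\sim P$.

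### 3.3 Credit Assignment Without a Critic

**Proposition 3.1 (Uniform gradient estimation).** Let $0<\kappa\le1$, let $\|p\|_\infty\le1-\kappa$, and let $\xi,\delta\in(0,\frac12)$. On any task in $\mathcal M(T,C)$, a trajectory-level learner can compute $\hat L$ with $\sup_{\pi\in\Pi}|\hat L(\pi)-L_p(\pi)|\le\xi$, with probability at least $1-\delta$, from at most
$$c\,\frac{C^2\,\Gamma_{\xi/C}(1/\rho)^2}{\kappa^2\xi^2}\Big(v\log\frac T\xi+\log\frac1\delta\Big)$$
episodes. Proof in Appendix A.1.

**Sketch.** Each round uses two episodes. The first perturbs $p$ along one rule $g$ drawn from Lemma 3.3. Because $J$ has degree at most $C$, an interpolation formula makes its reward an exactly unbiased estimate of $L_p(g)$. Exactness matters, since any bias would be multiplied by $\Gamma$. The second episode applies REINFORCE to the residual. Between rounds, $P$ shifts toward policies whose residuals have been large. This turns the average bound (5) into a bound for every policy.

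### 3.4 Structural Scaling of the Training Cost

**Theorem 3.1 (The price of routine).** For every class $\Pi$ and every $0<\varepsilon<\frac12$,
$$N_{\rm door}\le c\,C^2\,v\log\frac T\varepsilon\cdot\frac{\Gamma_{\varepsilon/(2C)}(1/\rho)^2}{\varepsilon^2},$$
$$N_{\rm door}\le N_{\rm MDP}\le c\,C^6\,v\log\frac T\varepsilon\cdot\frac{\Gamma_{\varepsilon/(26C)}(1/\rho)^2}{\varepsilon^6}.$$
Conversely, if $\varepsilon<\frac14$ and $\Gamma_{4\varepsilon}(1/\rho)\ge10$, then
$$N_{\rm door}\ge\frac1{1024\,C}\cdot\frac{\Gamma_{4\varepsilon}(1/\rho)^2}{\varepsilon^2}.$$
The upper bounds are proved in Appendix A.2, and the lower bound in Section 4.

Following Pernot and Retault, we hold $C$ fixed and add routine turns. The theorem then determines the growth exponent of both costs. For $N=N_{\rm door}$ or $N=N_{\rm MDP}$,
$$\lim_{\varepsilon\to0}\limsup_{\rho\to0}\frac{\log(1+N)}{\log(1/\rho)}=\lim_{\alpha\to0}\limsup_{m\to\infty}\frac{2\log\Gamma_\alpha(m)}{\log m}.$$

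When $\Pi$ contains greedy policies, the same dependence on $\rho$ gives global optimality in general MDPs, with no coverage assumption.

**Corollary 3.1 (Global optimality).** Fix $C$ and $0<\varepsilon<\frac12$. Consider the tasks in $\mathcal M(T,C)$ in which, for every policy $p$, some $\pi\in\Pi$ satisfies $\pi(x(s))D^p(s)=|D^p(s)|$ at all states. There are constants $\alpha,c'>0$, depending only on $C$ and $\varepsilon$, such that $c'\,\Gamma_\alpha(1/\rho)^2\,v\log(2T)$ episodes give $J(\hat p)\ge\sup_qJ(q)-\varepsilon$ with probability at least $2/3$. Proof in Appendix A.3.

### 3.5 Perfect Critic Regime

A turn-level learner can estimate $L_p(\pi)$ by averaging $\sum_tD^p(s_t)\pi(x_t)$ over episodes. This sum is bounded by $C/2$ and depends on $\pi$ through at most $C$ features. By Sauer's lemma and the VC uniform convergence bound, $O(C^2\xi^{-2}(v\log(C/\xi)+\log(1/\delta)))$ episodes give the guarantee of Proposition 3.1. The procedures of Appendix A.2 then have a cost independent of $T$.

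**Interpretation.** The factor $\Gamma^2$ is what a perfect critic saves as routine turns are added. A critic fitted to the learner's own outcomes cannot avoid this factor in the worst case, because such a learner is covered by the lower bound.

## 4 Lower-Bound Setup

**Environment design.** Choose features $z_1,\dots,z_m$ that attain $\Gamma_\alpha(m)$. An episode begins with a label drawn uniformly from a large finite set. It then has $C$ blocks, each showing $z_1,\dots,z_m$ in order. A fixed table assigns to each label and block one critical position $j$ and one correct action $y$. After the label is drawn, transitions and rewards are deterministic.

The label can equally be drawn in an extra opening turn. All episodes then share one prompt, so the group sampling of GRPO is covered.

**Proposition 4.1 (No progress before $\Gamma^2$ episodes).** Let $0<\alpha<1$, $\Gamma=\Gamma_\alpha(1/\rho)$ and $\eta>0$. For every trajectory-level learner using $n\le\Gamma^2/(64C\alpha^2)$ episodes, there is a door task in which
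$$\sup_{\pi\in\Pi}J(\pi)\ge\frac{1+\alpha}2-\eta,\qquad\Pr\Big[J(\hat p)\le\frac12+\frac{2\alpha}\Gamma+\eta\Big]\ge\frac12 .$$
Proof in Appendix B.

**Sketch.** Duality for $\gamma_2$ supplies a random signed weighting of the $m$ features. Each weighting has correlation $\alpha$ with some policy in $\Pi$, yet any fixed action sequence has root-mean-square correlation at most $\alpha/\Gamma$ with it. We draw the table from this weighting. Each block then reveals about $\alpha^2/\Gamma^2$ nats about the weighting.

To obtain the lower bound of Theorem 3.1, take $\alpha=4\varepsilon$. When $\Gamma\ge10$, the learner's gap is at least $0.3\alpha-2\eta$ with probability at least $1/2$. This exceeds $\varepsilon$ for small $\eta$.

## 5 Results for Concrete Policy Classes

Throughout this section, $C$ and $0<\varepsilon<\frac12$ are fixed.

### 5.1 Linear policies

**Proposition 5.1.** Let $\Pi$ consist of the policies $x\mapsto\operatorname{sign}(\langle\theta,x\rangle-\beta)$ on $\mathbb R^d$, with $d\ge2$ fixed. For every fixed $0\le\alpha<1$, we have $\Gamma_\alpha(m)^2=\Theta(m^{1-1/d})$. Consequently, as $\rho\to0$,
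$$\Omega\big(\rho^{-(1-1/d)}\big)\le N_{\rm door}\le N_{\rm MDP}\le O\big(\rho^{-(1-1/d)}\log(1/\rho)\big).$$
Proof in Appendix C.1.

**Interpretation.** Even a policy with three parameters suffers polynomial dilution under every trajectory-level algorithm. Since $\alpha$ may be close to 1, this happens in tasks where a linear policy earns $0.99$ and the learner remains below $0.51$. In every fixed dimension the cost is polynomially below $1/\rho$, the variance scale of independent exploration. The exponent approaches 1 as $d$ grows.

### 5.2 Decision trees and large margins

Say that $\Pi$ has a *large-margin embedding* if there are $\gamma>0$ and unit vectors $\theta_\pi,\phi_x$ in a Hilbert space with $\pi(x)\langle\theta_\pi,\phi_x\rangle\ge\gamma$ for all $\pi$ and $x$.

**Proposition 5.2.**

1. For axis-aligned decision trees of fixed depth $k$ on $\mathbb R^d$, with $d$ fixed, $N_{\rm MDP}=O(\log^{2k+1}(1/\rho))$ as $\rho\to0$.
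2. For countable $\mathcal X$, the cost $N_{\rm door}$ stays bounded as $\rho\to0$ if and only if $\Pi$ has a large-margin embedding.

Proof in Appendix C.2.

**Interpretation.** Parameter count does not predict the cost of dilution. On the same two features, a depth-ten axis-aligned tree pays a polylogarithmic price, and a single oblique split pays $\rho^{-1/2}$.

## 6 Related Work

**Trajectory-level optimization.** Decision density and Diluted Doors are due to Pernot and Retault (2026). Wei et al. (2026) bound the growth of gradient variance with the horizon. Cesani et al. (2026) study the minimax dependence of policy optimization on accuracy, and Samanta et al. (2026) analyze credit assignment with resets. Jia et al. (2023) study agnostic policy learning over all MDPs through the spanning capacity of the class. Our question is how the cost of each given class grows when only routine turns are added.

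**Correlated exploration.** Holding a perturbation fixed for an episode is the idea behind parameter-space exploration (Sehnke et al., 2010). Vemula et al. (2019) compare upper bounds for parameter-space and action-space exploration under smoothness assumptions. Zheng et al. (2026) make a related variance comparison for language agents. Lemma 3.3 combines the two kinds of exploration, and Theorem 3.1 shows that the combination has the optimal exponent. Our outer loop is conservative policy iteration (Kakade and Langford, 2002). Reweighting policies to control estimator variance is familiar from contextual bandits (Agarwal et al., 2014).

**Factorization norms.** The closest mathematical precedent is Edmonds et al. (2020), who characterize non-interactive local privacy by the approximate $\gamma_2$ norm. Our lower bound follows their strategy of building hard instances from a dual solution, here against adaptive learners. For door tasks on one known list of $m$ features, our upper bound is essentially their factorization mechanism. Unknown features, arriving in sequence and depending on the agent's actions, require Lemma 3.3 and Proposition 3.1.

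A block of our hard task answers a correlational statistical query with one bit. The links among such queries, margins and discrepancy appear in Feldman (2008) and Linial and Shraibman (2009). Foster et al. (2022) give a general variational characterization of interactive learning for convex model classes, while ours is an explicit function of the policy class.

**Geometric discrepancy.** The exact norm $\Gamma_0$ of halfspaces is known up to logarithms from discrepancy theory (Matoušek, 1999; Matoušek et al., 2020). Hatami et al. (2020) give a polynomial lower bound that survives approximation for matrices of sign-rank three. Proposition 5.1 needs the sharp order at every approximation level and in every dimension. We derive it with the classical packing and Fourier methods of that field.

## 7 Discussion

Routine turns hide which features the reward depends on. A learner must therefore explore in a way that is informative about all of its candidate policies, wherever the critical turns fall. The factorization norm measures how well this can be done, and its dual solution describes the layouts for which nothing better is possible.

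The results have three limitations.

- **Tightness.** The bounds concern the sweep with $C$ fixed. They differ by a polynomial in $C$, by $v\log(T/\varepsilon)$, and in the approximation level. For general MDPs they also differ in the power of $\varepsilon$.
- **Model.** We treat two actions and exactly routine states, and we count episodes without bounding computation.
- **Worst case.** The lower bound excludes replay of the environment's randomness. It does not predict the exponent measured by Pernot and Retault for one transformer on a fixed layout.

Natural next problems are the sharp dependence on $C$, approximately routine states, and an efficient version of Lemma 3.3 for neural policies.

## 8 Conclusion

Part of signal dilution comes from exploring each turn independently and can be removed. The remainder is forced by outcome feedback, and it is measured by the squared approximate factorization norm of the policy class on $1/\rho$ points. Decision density sets the number of points, and the geometry of the class sets the price.

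## Impact Statement

This work is theoretical. It concerns the data requirements of agent training and introduces no models or datasets.

## A Upper bounds

### A.1 Proof of Proposition 3.1

Put $\alpha=\xi/C$ and $\Gamma=\Gamma_\alpha(m)\ge\frac12$.

**Step 1: a finite class.** Run $p$ for $n_0$ episodes. Let $\Pi'$ contain one representative of each pattern of $\Pi$ on the observed features, and let $M=|\Pi'|$.

The $\eta$-net theorem (Blumer et al., 1989) states the following. For a family of events with growth function $G$ and $n_0\ge8/\eta$ independent samples, the probability that some event of probability above $\eta$ is never observed is at most $2G(2n_0)2^{-\eta n_0/2}$.

Apply it with $\eta=\xi/(4C)$ to the events "$\pi$ and $\pi'$ disagree somewhere on the trajectory". Sauer's lemma gives $G(2n_0)\le(2en_0T/v)^{2v}$ and $M\le(en_0T/v)^v$. We may therefore take
$$n_0=O\Big(\frac C\xi\Big(v\log\frac T\xi+\log\frac1\delta\Big)\Big),\qquad H:=\log\frac{10M}\delta=O\Big(v\log\frac T\xi+\log\frac1\delta\Big).$$
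With probability at least $1-\delta/2$, every $\pi$ and its representative $\pi'$ then satisfy $|L_p(\pi)-L_p(\pi')|\le C\eta=\xi/4$. We give $\pi$ the estimate of $\pi'$. It remains to reach accuracy $3\xi/4$ on $\Pi'$, using fresh episodes.

**Step 2: the estimator.** There are nodes $\zeta_1,\dots,\zeta_{2C}\in[-1,1]$ and weights with $\sum_k|\lambda_k|=C$ such that
$$\varphi'(0)=\sum_k\lambda_k\varphi(\zeta_k)\tag{6}$$
for every polynomial $\varphi$ of degree at most $C$. This is the interpolation formula of Riesz (1914), applied to the trigonometric polynomial $\varphi(\sin\vartheta)$.

Fix a number of rounds $n$. Put $\sigma^2=16C\Gamma^2$ and $\Lambda=n\sigma^2/H$. In round $i$, let
$$P_i(\pi)\propto\exp\Big(\sum_{j<i}\ell_j(\pi)\Big),$$
where $\ell_j$ is defined below. Lemma 3.3, applied to $P_i$, gives $\nu_i,B_i,r_i,e_i$. By (4), $\|r_i\|_\infty\le1+\alpha+2\Gamma\le5\Gamma$. Write $\mathbb E_i$ for expectation given everything before round $i$.

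*First episode.* Draw $(b,g)\sim\nu_i$, and independently draw $k$ with probability $|\lambda_k|/C$. Run the policy $p+\kappa\zeta_kg$, observe its reward $R$, and set
$$X_i(\pi)=\frac{2\Gamma C}\kappa\operatorname{sign}(\lambda_k)\,b(\pi)\,R.$$
Lemma 3.1 and (6) give $\mathbb E_iX_i(\pi)=L_p(B_i(\pi,\cdot))$.

*Second episode.* Run $p$, observe its reward $R'$, and put
$$u_t=\frac{a_t-p(x_t)}{1-p(x_t)^2}.$$
Then $|u_t|\le1/\kappa$. Given the history through $s_t$, the variable $u_t$ has mean zero and $R'u_t$ has mean $D^p(s_t)$.

Let $I_t(\pi)=\mathbf 1\{\sum_{t'\le t}r_i(\pi,x_{t'})^2\le\Lambda\}$, which is known before $a_t$ is drawn. Set
$$Y_i(\pi)=R'\sum_tI_t(\pi)\,r_i(\pi,x_t)\,u_t,\qquad\ell_i(\pi)=\min\Big\{1,\frac1\Lambda\sum_tr_i(\pi,x_t)^2\Big\}.$$
The estimate is $\hat L(\pi)=\frac1n\sum_i(X_i(\pi)+Y_i(\pi))$.

**Step 3: every policy has a small total residual.** By (5), on every trajectory,
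$$\sum_\pi P_i(\pi)\ell_i(\pi)\le\sigma^2/\Lambda=H/n.$$
Since $e^\ell\le1+2\ell$ on $[0,1]$, the normalizer of $P_i$ grows by a factor of at most $e^{2H/n}$ per round. It starts at $M$, so
$$\sum_i\ell_i(\pi)\le\log M+2H\le3H\qquad\text{for all }\pi\in\Pi'.$$
Fix $\pi$ and drop it from the notation. Since $e^{-\ell}\le1-\ell/2$ on $[0,1]$, the process $\exp\sum_i(\frac12\mathbb E_i\ell_i-\ell_i)$ is a supermartingale. With probability at least $1-e^{-H}$, therefore,
$$\sum_i\mathbb E_i\ell_i\le8H.\tag{7}$$

**Step 4: bias of the residual estimate.** We have $\mathbb E_iY_i=\mathbb E_i\sum_tI_t\,r_i(x_t)D^p(s_t)$. If any $I_t$ vanishes, then $\ell_i=1$. Hence
$$|\mathbb E_iY_i-L_p(r_i)|\le\tfrac C2\cdot5\Gamma\cdot\mathbb E_i\ell_i.$$
Under (7), these biases sum to at most $20C\Gamma H$.

**Step 5: fluctuation of the residual estimate.** Within round $i$, let $W=\kappa\Lambda^{-1/2}\sum_tI_t\,r_i(x_t)u_t$. This is the final value of a martingale whose increments have the predictable bounds $c_t=I_t|r_i(x_t)|/\sqrt\Lambda$. Moreover $U:=\sum_tc_t^2\le\ell_i\le1$.

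Hoeffding's lemma gives $\mathbb E_ie^{\pm W-U/2}\le1$, so $\mathbb E_i[e^{-U/2}\cosh W]\le1$. Consequently
$$\mathbb E_i[\cosh W-1]\le\sqrt e\;\mathbb E_i\big[e^{-U/2}(\cosh W-1)\big]\le\sqrt e\;\mathbb E_i\big[1-e^{-U/2}\big]\le\mathbb E_i\ell_i.$$
Put $Z_i=R'W=\kappa Y_i/\sqrt\Lambda$. Since $|Z_i|\le|W|$, we have $e^{\pm Z_i}\le1\pm Z_i+2(\cosh W-1)$. Thus
$$\mathbb E_ie^{\pm Z_i}\le\exp(\pm\mathbb E_iZ_i+2\mathbb E_i\ell_i).$$
Apply Markov's inequality to the two resulting supermartingales. With probability at least $1-2e^{-H}$,
$$\Big|\sum_i(Z_i-\mathbb E_iZ_i)\Big|\le H+2\sum_i\mathbb E_i\ell_i.$$
Under (7), the right side is at most $17H$.

**Step 6: conclusion.** We have $|X_i|\le2\Gamma C/\kappa$. By the Azuma–Hoeffding inequality, $|\sum_i(X_i-\mathbb E_iX_i)|\le(2\Gamma C/\kappa)\sqrt{2nH}$ with probability at least $1-2e^{-H}$. Also $|L_p(e_i)|\le C\alpha/2=\xi/2$.

A union bound over $\Pi'$ costs $5Me^{-H}=\delta/2$. Outside this event, (4) gives, for all $\pi\in\Pi'$,
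$$|\hat L(\pi)-L_p(\pi)|\le\frac\xi2+\frac{2\Gamma C}\kappa\sqrt{\frac{2H}n}+\frac{17\sigma}\kappa\sqrt{\frac Hn}+\frac{20C\Gamma H}n.$$
Taking $n=\lceil cC^2\Gamma^2H/(\kappa\xi)^2\rceil$ with $c$ large makes this at most $3\xi/4$. The total number of episodes is $n_0+2n$. ∎

### A.2 Proof of the upper bounds in Theorem 3.1

**Door tasks.** Here $J(\pi)=J(0)+L_0(\pi)$. Apply Proposition 3.1 with $p=0$, $\kappa=1$, $\xi=\varepsilon/2$ and $\delta=1/3$, and output a maximizer of $\hat L$.

**General tasks.** Let $\mathcal K$ be the convex hull of $(1-\kappa)\Pi$. For $p\in\mathcal K$ put
$$G(p)=\sup_{\pi\in\Pi}L_p\big((1-\kappa)\pi-p\big)\ge0.$$
Start at any $p_0\in\mathcal K$, and run $K=\lceil C^2/\xi^2\rceil$ iterations with step size $\eta=\xi/C^2$. In iteration $k$, apply Proposition 3.1 at $p_k$ with $\delta=1/(10K)$. Let $\pi_k$ maximize $\hat L$, and set
$$p_{k+1}=p_k+\eta\big((1-\kappa)\pi_k-p_k\big).$$
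With probability at least $0.9$, all estimates are accurate. Lemma 3.1 then gives
$$J(p_{k+1})\ge J(p_k)+\eta\,(G(p_k)-2\xi)-2C^2\eta^2.$$
Summing over $k<K$ and using $0\le J\le1$ shows that $\frac1K\sum_{k<K}G(p_k)\le5\xi$. By Markov's inequality, a uniformly chosen iterate $\hat p$ satisfies
$$G(\hat p)\le25\xi\tag{8}$$
with overall probability at least $0.9\cdot0.8>2/3$.

Take $\xi=\varepsilon/26$ and $\kappa=\xi/C$. Then $\operatorname{gap}(\hat p)\le G(\hat p)+\kappa C/2\le\varepsilon$. Multiplying the cost in Proposition 3.1 by $K$ gives the stated bound. ∎

### A.3 Proof of Corollary 3.1

Run the preceding algorithm with $\kappa=\varepsilon/C$ and $25\xi=\frac\varepsilon2(\kappa/2)^C$. Suppose its output $p$ satisfies (8). Put
$$h(s)=(1-\kappa)|D^p(s)|-p(x(s))D^p(s)\ge0.$$
Since $\Pi$ contains a greedy policy for $p$, we have $\mathbb E_p\sum_th(s_t)\le25\xi$.

For any policy $q$, let $q'=(1-\kappa)q$. Let $\tilde q$ follow $q'$ at critical states and $p$ at routine states. By (3), $J(\tilde q)=J(q')$, which is at least $J(q)-\varepsilon/2$.

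Each action has probability at least $\kappa/2$ under $p$. The trajectory likelihood ratio of $\tilde q$ to $p$ is therefore at most $(2/\kappa)^C$. Using (3) again,
$$J(\tilde q)-J(p)\le\mathbb E_{\tilde q}\sum_th(s_t)\le(2/\kappa)^C\cdot25\xi=\varepsilon/2.\qquad∎$$

## B Lower bound: proof of Proposition 4.1

Let $A=A_z$ attain $\Gamma=\Gamma_\alpha(m)$, and put $\Delta=\alpha/\Gamma$. The hypothesis reads $nC\Delta^2\le1/64$. We identify a policy with its values at $z_1,\dots,z_m$.

**Step 1: hard weights.** We construct a finitely supported random vector $w\in\mathbb R^m$ such that
$$\|w\|_1\le1,\qquad\max_{\pi\in\Pi}\langle w,\pi\rangle\ge\alpha,\qquad\mathbb E\langle w,a\rangle^2\le\Delta^2\ \text{ for all }a\in[-1,1]^m.\tag{9}$$

Let $\mathcal F$ be the set of matrices $F=\operatorname{diag}(P)^{1/2}W\operatorname{diag}(\mu)^{1/2}$, where $P,\mu$ are probability vectors and $\|W\|_{\rm op}\le1$. This set is compact. It is also convex, because the representation is equivalent to
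$$\begin{pmatrix}\operatorname{diag}P&F\\F^\top&\operatorname{diag}\mu\end{pmatrix}\succeq0.$$
By (1), $\gamma_2(B)=\max_{F\in\mathcal F}\langle B,F\rangle$. The minimax theorem gives $F\in\mathcal F$ with
$$\langle A,F\rangle-\alpha\|F\|_1=\Gamma.$$
Its rows satisfy $\sum_{i:P_i>0}\langle F_i,a\rangle^2/P_i\le1$ for all $a\in[-1,1]^m$.

Put $c_i=\langle A_i,F_i\rangle$ and $I=\{i:c_i>\alpha\|F_i\|_1\}$. Then $P_i>0$ on $I$, and $\sum_{i\in I}c_i\ge\Gamma$. By Cauchy–Schwarz,
$$Z:=\sum_{i\in I}c_i^2/P_i\ge\Gamma^2.$$
Choose $i\in I$ with probability $c_i^2/(P_iZ)$, and let $w=\alpha F_i/c_i$. Then $\|w\|_1\le1$ and $\langle w,A_i\rangle=\alpha$. Finally $\mathbb E\langle w,a\rangle^2\le\alpha^2/Z\le\Delta^2$, which proves (9).

**Step 2: an idealized experiment.** Given $w$, define a law on pairs $(j,y)\in[m]\times\{\pm1\}$ by
$$\lambda_w(j,y)=\max(yw_j,0)+\frac{1-\|w\|_1}{2m}.$$
Suppose each of the $nC$ blocks uses a fresh hidden pair drawn from $\lambda_w$. After playing $a^{(k)}\in\{\pm1\}^m$ in block $k$, the learner is shown the bit $y\,a^{(k)}_j$. These bits determine the terminal rewards, so the learner can be run in this experiment. Given the past and $a^{(k)}$, the bit has mean $m_k=\langle w,a^{(k)}\rangle$. Labels are independent of the hidden pairs and count as internal randomness.

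Let $\mathbb P_w$ be the law of the transcript, including the output. Let $\mathbb P_0$ be its law when all bits are fair. Define the event
$$E_w=\{|m_k|\le\tfrac12\text{ for all }k,\ \text{ and }\langle w,\hat p\rangle\le4\Delta\}.$$
Under $\mathbb P_0$, the transcript is independent of $w$. By (9) and Markov's inequality,
$$\mathbb E_w\,\mathbb P_0(E_w^c)\le4nC\Delta^2+\tfrac1{16}\le\tfrac18.$$

Let $\mathbb P'_w$ be the law in which bit $k$ has mean $m_k\mathbf 1\{|m_k|\le\frac12\}$. It agrees with $\mathbb P_w$ on $E_w$. For $|x|\le\frac12$, the divergence from a fair sign to a sign of mean $x$ is $-\frac12\log(1-x^2)\le x^2$. The chain rule and (9) give
$$\mathbb E_w\,\mathrm{KL}(\mathbb P_0\|\mathbb P'_w)\le nC\Delta^2\le\tfrac1{64}.$$
By the inequalities of Pinsker and Jensen, the average total variation distance is at most $1/8$. Hence $\mathbb E_w\mathbb P_w(E_w)\ge3/4$. Fix $w$ with $\mathbb P_w(E_w)\ge3/4$.

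**Step 3: a fixed task.** Fill the table of Section 4 with independent draws from $\lambda_w$. Let $\bar w$ be the average of $y\mathbf e_j$ over the table, where $\mathbf e_j$ is the $j$th basis vector. Then $\mathbb E\bar w=w$, and the resulting door task has
$$J(q)=\tfrac12\big(1+\langle\bar w,q\rangle\big).$$
Take the label set so large that each of the following events has probability at most $1/8$:

- a label repeats among the $n$ episodes;
- $\|\bar w-w\|_1>2\eta$.

Until a label repeats, the interaction can be coupled exactly with the idealized experiment. So with probability at least $1/2$ over the table and the run, both $\|\bar w-w\|_1\le2\eta$ and $\langle w,\hat p\rangle\le4\Delta$ hold. Some fixed table achieves this probability. For that table, the formula for $J$ and (9) give both claims. ∎

## C Concrete policy classes

### C.1 Proof of Proposition 5.1

In this subsection, constants may depend on $d$ and $\alpha$.

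**Upper bound on the profile.** Halfspaces induce $O(k^d)$ patterns on $k$ points. The packing lemma (Haussler, 1995; Matoušek, 1999, Chapter 5) therefore gives the following. For any probability vector $\mu$ on a finite point set, a family of halfspaces that pairwise disagree on $\mu$-mass above $\eta$ has $O(\eta^{-d})$ members.

Fix $z$, $P$ and $\mu$. For every $k\ge1$, there are thus at most $k$ rows of $A_z$ such that each row disagrees with one of them on mass $O(k^{-1/d})$. Replacing each row by this neighbor gives a matrix of rank at most $k$. So the singular values $\sigma_1\ge\sigma_2\ge\cdots$ of $\operatorname{diag}(P)^{1/2}A_z\operatorname{diag}(\mu)^{1/2}$ satisfy $\sigma_1\le1$ and
$$\sum_{j>k}\sigma_j^2\le ck^{-1/d},\qquad\text{hence}\qquad\sum_{k<j\le2k}\sigma_j\le ck^{1/2-1/(2d)}.$$
Summing over powers of two $k\le m$ and using (1) gives $\Gamma_\alpha(m)\le\Gamma_0(m)\le cm^{1/2-1/(2d)}$.

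**Lower bound on the profile.** We first choose a bounded function $\psi$, supported on $[-1,1]$, with
$$\int s^j\psi(s)\,ds=0\quad(0\le j<d),\qquad c_\psi:=\int\big(\operatorname{sign}(s)\psi(s)-\alpha|\psi(s)|\big)\,ds>0.$$
Start from $\operatorname{sign}(s)\mathbf 1\{|s|\le r\}/(2r)$, whose moments are all at most $r$ in absolute value. Subtract its $L^2[-1,1]$ projection onto the polynomials of degree below $d$. The projection has $L^1$ norm $O(r)$, so $c_\psi\ge1-\alpha-O(r)>0$ for small $r$.

The vanishing moments give $|\hat\psi(s)|\le c\min(1,|s|^d)$ for the Fourier transform. In particular,
$$|\hat\psi(s)|^2\le c|s|^{d-1}\qquad\text{for all }s.\tag{10}$$

Let $\mu$ be uniform on the unit ball. Under $P$, let $\theta$ be uniform on the unit sphere and let $\beta$ be independent and uniform on $[-2,2]$. Put $h=m^{-1/d}$ and
$$f((\theta,\beta),x)=\frac1h\,\psi\Big(\frac{\langle\theta,x\rangle-\beta}h\Big).$$
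For every $x$ in the ball, integration over $\beta$ gives
$$\mathbb E_P\big[\operatorname{sign}(\langle\theta,x\rangle-\beta)\,f_x-\alpha|f_x|\big]=\frac{c_\psi}4,\qquad\mathbb E_Pf_x^2\le\frac ch.\tag{11}$$

Let $a$ be measurable with $|a|\le1$, and let $G$ be $a$ times the density of $\mu$. For fixed $\theta$, the Fourier transform of $\beta\mapsto\mathbb E_\mu[a(x)f((\theta,\beta),x)]$ has modulus $|\hat G(s\theta)|\,|\hat\psi(hs)|$. Plancherel's theorem, (10) and polar coordinates give
$$\big\|\mathbb E_\mu[a(x)f_x]\big\|_{L^2(P)}^2\le ch^{d-1}\,\mathbb E_\theta\!\int|\hat G(s\theta)|^2|s|^{d-1}ds\le ch^{d-1}\|G\|_2^2\le ch^{d-1}.$$
Taking $a(x)=\operatorname{sign}\langle b,f_x\rangle$ shows that $\mathbb E_\mu|\langle b,f_x\rangle|\le ch^{(d-1)/2}$ for every $b$ in the unit ball of $L^2(P)$. By Lemma 3.2 and (11), some points $z_1,\dots,z_m$ in the ball satisfy
$$\sup_{\|b\|\le1}\frac1m\sum_j|\langle b,f_{z_j}\rangle|\le c\big(h^{(d-1)/2}+(hm)^{-1/2}\big)\le cm^{-1/2+1/(2d)}.\tag{12}$$

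For each row $i$ of $A_z$, let $\Omega_i$ be the set of $(\theta,\beta)$ that induce it. Put $F_{ij}=\frac1m\mathbb E_P[\mathbf 1_{\Omega_i}f_{z_j}]$. By (11), $\langle A_z,F\rangle-\alpha\|F\|_1\ge c_\psi/4$. By (12), $\|F\|_\square\le cm^{-1/2+1/(2d)}$. Inequality (2) now gives $\Gamma_\alpha(m)=\Omega(m^{1/2-1/(2d)})$.

**Training cost.** The upper bound follows from Theorem 3.1 with $v=d+1$. For the lower bound, apply Proposition 4.1 with any fixed $\alpha\in(2\varepsilon,1)$. The resulting gap $\alpha/2-2\alpha/\Gamma-2\eta$ exceeds $\varepsilon$ once $m$ is large and $\eta$ is small. ∎

### C.2 Proof of Proposition 5.2

**Part 1.** Sort $m\ge2$ points along each coordinate. Either side of a threshold is a disjoint union of $O(\log m)$ dyadic intervals in one of these orders. Each point lies in $O(d\log m)$ such intervals. Hence the matrix of threshold indicators has $\gamma_2=O(\sqrt d\log m)$.

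A tree of depth $k$ is a signed sum of at most $2^k$ products of at most $k$ such indicators. The norm $\gamma_2$ is subadditive. It is also submultiplicative under entrywise products, by tensoring the factorizations. Thus $\Gamma_0(m)=O(\log^km)$. The class has finite VC dimension, so Theorem 3.1 applies.

**Part 2, necessity.** Suppose $N_{\rm door}$ is bounded, and fix $\alpha\in(2\varepsilon,1)$. Proposition 4.1 forces $\Gamma^*=\sup_m\Gamma_\alpha(m)<\infty$. Every finite set of policies and features therefore has vectors of norm at most one with
$$\pi(x)\langle\theta_\pi,\phi_x\rangle\ge(1-\alpha)/\Gamma^*.$$
These conditions and positive semidefiniteness are closed conditions on a Gram kernel with entries in $[-1,1]$. By compactness, one kernel on $\Pi\sqcup\mathcal X$ satisfies them all. Normalizing its vectors gives the embedding.

**Part 2, sufficiency.** We use the random-projection argument familiar from Ben-David et al. (2002). Suppose the margin is $\gamma$. Apply one isonormal Gaussian functional to $\theta_\pi$ and $\phi_x$, and let $b(\pi)$ and $g(x)$ be the resulting signs. The arcsine formula for Gaussian signs gives $\pi(x)\,\mathbb E[b(\pi)g(x)]\ge\gamma/2$.

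Take $k=\lceil8\gamma^{-2}\log(30/\varepsilon)\rceil$ independent copies. By Hoeffding's inequality, for each $\pi$ and $x$, the vote $\operatorname{sign}\sum_ib_i(\pi)g_i(x)$ differs from $\pi(x)$ with probability at most $\varepsilon/30$.

Fix a door task and a policy $\pi$ within $\varepsilon/3$ of the best in $\Pi$. By Markov's inequality, with probability at least $0.9$, its vote differs from it on an expected fraction of at most $\varepsilon/3$ of the critical turns. That vote then loses at most $\varepsilon/3$ in reward.

The learner draws $g_1,\dots,g_k$ and considers the $2^k$ policies $\operatorname{sign}\sum_ib_ig_i$, for $b\in\{\pm1\}^k$. It runs each one enough times to estimate all their values within $\varepsilon/6$ with probability at least $0.9$, and returns the best. The output is $\varepsilon$-optimal with probability at least $0.8$. The number of episodes depends only on $\gamma$ and $\varepsilon$. ∎
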